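# On the kernels that admit relaxation in the $A$-proximal point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which kernels $A$ can be used in the relaxed iteration $x_{n+1}=(1-\alpha)x_n+\alpha(A+\rho_nM)^{-1}Ax_n$ of Verma and Lan. Let $A$ be strongly monotone and Lipschitz continuous on a real Hilbert space of dimension at least two, and fix one $\alpha\in(0,2)$, $\alpha\ne1$. We prove that the iteration converges weakly for every maximal monotone $M$ with a zero, and for all step sizes bounded away from $0$ and $\infty$, if and only if $A$ is affine with self-adjoint linear part. For $C^2$ kernels the same characterization holds with a constant step size, provided that convergence is required for values of $\alpha$ arbitrarily close to $2$. In contrast, for each compact range of relaxation parameters in $(0,2)$, we give nonaffine kernels in the plane for which the iteration converges for all such $M$ and all nondecreasing step sizes.

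**MSC:** 47H05; 47J25; 49J40

**Keywords:** $A$-proximal point algorithm; over-relaxation; Bregman distance; variational inclusion; periodic orbit

## 1 Introduction

In 2013, Lan [1] showed that a convergence factor obtained by Verma [2] for a hybrid proximal point algorithm is never smaller than one, and turned to over-relaxation instead. Both papers concern the inclusion
$$0\in Mx, \tag{1.1}$$
where $M$ is a set-valued operator on a real Hilbert space $\mathcal H$. Apart from error terms, their method is
$$y_n=(A+\rho_nM)^{-1}Ax_n,\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_ny_n, \tag{1.2}$$
with a possibly nonlinear kernel $A$. Their classes of operators extend the maximal monotone ones, so it is natural to ask for which $A$ the method solves at least the maximal monotone problems.

**Example 1.1** If $A=\nabla f$ and $M=\partial g$, then $y_n$ minimizes $\rho_ng+D(\cdot,x_n)$, where $D$ is the Bregman distance of $f$. Thus (1.2) shortens or lengthens a Bregman proximal step along a straight line.

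Two cases are classical. For $A=I$, Eckstein and Bertsekas [3], extending Rockafellar [4], proved weak convergence for relaxation parameters in compact subsets of $(0,2)$ and step sizes bounded away from zero. For $\alpha_n\equiv1$, Eckstein [5] proved convergence in finite dimensions for nonlinear gradient kernels.

Other methods combine relaxation with a nonlinear kernel by changing the iteration. Verma [6] averages the values of $A$. Bùi and Combettes [7] and Giselsson [8] relax a projection onto a separating half-space. Laude and Patrinos [9] precondition in the dual space. These works give sufficient conditions for convergence. To our knowledge, the kernels for which (1.2) itself tolerates relaxation have not been determined.

In this paper we show that the two classical cases cannot be combined. For strongly monotone Lipschitz kernels and $\dim\mathcal H\ge2$, we prove the following.

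- If the step sizes may vary freely, convergence for a single $\alpha\neq1$ forces $A$ to be affine with self-adjoint linear part (Theorem 4.1). No further smoothness is assumed.
- If the step size is constant and $A$ is $C^2$, the same is forced by convergence for $\alpha$ arbitrarily close to $2$. For nonaffine gradient kernels, the obstruction is an orbit of period three (Theorem 4.2).
- In the plane, some nonaffine kernels do work if the relaxation stays in a prescribed compact subset of $(0,2)$ and the step sizes are nondecreasing, as in [1], or have a prescribed bounded ratio (Theorem 4.3).

The counterexamples for Theorem 4.1 are built from plane rotations, which are standard test operators for proximal methods (see, for example, [10]).

## 2 Preliminaries

**Definition 2.1** A *kernel* is a map $A:\mathcal H\to\mathcal H$ for which there are $r,s>0$ such that
$$\langle Ax-Ay,x-y\rangle\ge r\|x-y\|^2,\qquad \|Ax-Ay\|\le s\|x-y\|,\qquad \forall x,y\in\mathcal H.$$
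It is a *gradient kernel* if $A=\nabla f$ for some $f$. It is *Euclidean* if $Ax=Lx+A0$ with $L$ linear and self-adjoint.

If $M$ is maximal monotone and $\rho>0$, then $(A+\rho M)^{-1}$ is everywhere defined, single-valued and $1/r$-Lipschitz (see [11]). We write
$$J_\rho=(A+\rho M)^{-1}A,\qquad T_\rho=(1-\alpha)I+\alpha J_\rho .$$
For $\alpha>0$, the fixed points of either map are the zeros of $M$. Moreover,
$$\|x-J_\rho x\|\le\rho\|v\|/r,\qquad\forall v\in Mx. \tag{2.1}$$

**Lemma 2.1** [3, Theorem 3] *Let $M$ be maximal monotone with a zero, $\inf\rho_n>0$ and $0<\inf\alpha_n\le\sup\alpha_n<2$. If $x_{n+1}=(1-\alpha_n)x_n+\alpha_nw_n$ and $\sum\|w_n-(I+\rho_nM)^{-1}x_n\|<\infty$, then $\{x_n\}$ converges weakly to a zero of $M$.*

**Lemma 2.2** [12] *Let $C\subset\mathbb R^2$ be nonempty, compact and convex, and let $\Gamma\subset C\times\mathbb R^2$ be monotone. Then some $z\in C$ satisfies $\langle v,y-z\rangle\ge0$ for all $(y,v)\in\Gamma$.*

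For a gradient kernel put $D(y,x)=f(y)-f(x)-\langle Ax,y-x\rangle$ and $V_z=D(z,\cdot)$. Then
$$\tfrac r2\|x-y\|^2\le D(y,x)\le\tfrac s2\|x-y\|^2 .$$
The next lemma is a form of the three-point identity of [13] and follows by expanding the definitions.

**Lemma 2.3** *For all $x,x^+,y,z$,*
$$V_z(x^+)-V_z(x)=D(y,x^+)-D(y,x)+\langle Ax^+-Ax,y-z\rangle. \tag{2.2}$$
*In particular, with $u=Ax-Ay$ and $c=Ax^+-(1-\alpha)Ax-\alpha Ay$,*
$$V_z(x^+)-V_z(x)=D(y,x^+)-D(y,x)-\alpha\langle u,y-z\rangle+\langle c,y-z\rangle. \tag{2.3}$$

For a two-dimensional subspace $\Pi$ with orthogonal projection $P$, the map $A_\Pi=PA|_\Pi$ is a kernel on $\Pi$.

**Lemma 2.4** *Let $\dim\mathcal H\ge2$.*

(i) *If every $A_\Pi$ is Euclidean, then so is $A$.*

(ii) *Every sequence (1.2) for $A_\Pi$ and a strongly monotone, maximal monotone $M_0$ on $\Pi$ is also a sequence (1.2) for $A$ and a strongly monotone, maximal monotone $M$ on $\mathcal H$, with the same parameters.*

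*Proof* (i) Choosing $\Pi$ to contain $x$ and $w$ gives $\langle Ax-A0,w\rangle=\langle x,Aw-A0\rangle$ for all $x,w$. Hence $A-A0$ is linear and self-adjoint.

(ii) Put $Mx=M_0x+\Pi^\perp$ for $x\in\Pi$ and $Mx=\emptyset$ otherwise. This is the product of $M_0$ and the normal cone of $\{0\}$ in $\Pi^\perp$, so it has the stated properties. For $x\in\Pi$, the inclusion $Ax\in Ay+\rho My$ means that $y\in\Pi$ and $A_\Pi x\in A_\Pi y+\rho M_0y$. ∎

## 3 Remarks and the algorithm framework

We first explain why [1] does not settle our question. For the iteration (1.2) and a maximal monotone $M$ with a zero $x^*$, it asserts the following.

**Assertion L** (See [1, Theorem 4.2]) *Let $r>1$, $m>0$, $\rho_n\uparrow\rho<(r-1)/m$ and $\alpha=\limsup\alpha_n>1$. Suppose that, for some $\gamma>\frac12$,*
$$\langle Ax_n-Ax^*,y_n-x^*\rangle\ge\gamma\|y_n-x^*\|^2,\qquad \alpha+[\alpha-2\gamma(\alpha-1)]\Big(\frac{s}{r-\rho m}\Big)^2<2 .$$
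*Then $\{x_n\}$ converges linearly.*

**Remark 3.1** Since $M$ is monotone, the first inequality always holds with $\gamma=r$. Replacing $(A,M)$ by $(kA,kM)$ leaves the iterates unchanged and multiplies $r$ and $s$ by $k$. For constant $\rho_n$ and $\alpha_n>1$, all the hypotheses therefore hold with $\gamma=kr$ and $k$ large. The next example thus shows that Assertion L is not valid as stated. The proof in [1] uses the first inequality with $x_n-x^*$ in place of $Ax_n-Ax^*$.

**Example 3.1** Identify $\mathbb R^2$ with $\mathbb C$ and fix $\alpha\in(1,2)$. For large $N$ put
$$\omega=e^{2\pi i/N},\quad \ell=|\omega-1|,\quad \theta=\tfrac12(1-1/\alpha),\quad x_n=\omega^n,\quad y_n=\omega^n\big(1+(\omega-1)/\alpha\big).$$
The discs of radius $\theta\ell$ about $x_0,\dots,x_{N-1}$ are disjoint and contain no $y_n$. Fix a smooth real function $\chi$ supported in the unit disc with $\nabla\chi(0)=1\in\mathbb C$, and let
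$$A=I+\nabla\varphi,\qquad \varphi(x)=\theta\ell^3\sum_{n=0}^{N-1}\chi\Big(\frac{\omega^{-n}x-1}{\theta\ell}\Big).$$
Then $\|\nabla^2\varphi\|=O(\ell)$, $Ax_n=(1+\ell^2)x_n$ and $Ay_n=y_n$.

Let $M$ be multiplication by $(1+\ell^2-y_0)/y_0$, so that $Ax_n-Ay_n=My_n$. This operator is strongly monotone, because for $\ell\le1$
$$\langle1+\ell^2-y_0,y_0\rangle=\ell^2\Big(1-\frac1{\alpha^2}+\frac{1-\ell^2}{2\alpha}\Big)>0 .$$
Hence (1.2), with $\alpha_n\equiv\alpha$ and $\rho_n\equiv1$, has an orbit of period $N$. Here $s/r$ can be as close to $1$ as we please.

**Remark 3.2** The scheme in [6] and [1, Remark 4.3] defines the next point by $Ax^+=(1-\alpha)Ax+\alpha Ay$. Then $c=0$ in (2.3). The term $\langle c,y-z\rangle$, which drives the proofs of Theorems 4.1 and 4.3, is special to averaging the points themselves.

We study the framework of [1, Algorithm 3.2], without requiring the step sizes to increase.

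**Algorithm 3.1** *Step 1.* Take $x_0\in\mathcal H$, positive sequences $\{\alpha_n\}$ and $\{\rho_n\}$, and errors $\delta_n\ge0$, $e_n\in\mathcal H$ with $\sum(\delta_n+\|e_n\|)<\infty$.

*Step 2.* For $n\ge0$, find $y_n$ with $\|y_n-J_{\rho_n}x_n\|\le\delta_n\|y_n-x_n\|$, and put
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_ny_n+e_n .$$

**Remark 3.3** Without errors, this is (1.2). Suppose that a sequence (1.2) converges in norm, with $\alpha_n\equiv\alpha$ and finitely many values of $\rho_n$. Its limit is fixed by any $T_\rho$ that is used infinitely often, so it solves (1.1).

## 4 Convergence analysis

We begin with three lemmas in the plane. In them $\alpha\in(0,2)$ is fixed, and $Q$ denotes a rotation through $\pi/2$ or $-\pi/2$.

**Lemma 4.1** *Let $A$ be a kernel on $\mathbb R^2$ that is not a gradient. Then there is a strongly monotone affine $M$ for which (1.2), with $\alpha_n\equiv\alpha$ and $\rho_n\equiv1$, converges only when started at the zero of $M$.*

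*Proof* A Lipschitz field whose derivative is symmetric almost everywhere is a gradient. So $A$ has a nonsymmetric derivative $L$ at some point $p$, and $\det L>0$ by strong monotonicity. Thus $\det(L^{-1}Q)>0$ and $\operatorname{tr}(L^{-1}Q)\ne0$. Choose the sign of $Q$ to make this trace negative. For $B=Q+\mu I$ with small $\mu>0$, both eigenvalues $\nu$ of $L^{-1}B$ have negative real part.

Let $Mx=\gamma B(x-p)$. Then $T_1$ is differentiable at $p$, with derivative $(1-\alpha)I+\alpha(I+\gamma L^{-1}B)^{-1}$. Its eigenvalues $1-\alpha\gamma\nu+O(\gamma^2)$ have modulus greater than one for small $\gamma>0$. In a suitable norm, $T_1$ therefore increases the distance to $p$ near $p$.

For small $\gamma$, (2.1) also gives $\|T_1x-x\|\le\frac12\|x-p\|$, so no other point is mapped to $p$. The claim follows from Remark 3.3. ∎

The next lemma finds one step that increases the Bregman distance to the solution.

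**Lemma 4.2** *Let $A$ be a nonaffine gradient kernel on $\mathbb R^2$ and $\alpha\ne1$. There are points $p\ne z$, a choice of $Q$ and $\rho^*>0$ such that $V_z(T_{\rho^*}p)>V_z(p)$ for $Mx=Q(x-z)$.*

*Proof* Suppose first that $Ap$, $Aq$ and $A((1-\alpha)p+\alpha q)$ are collinear for all $p,q$. Let $S$ be the preimage of a straight line under the homeomorphism $A$, and let $t=\min\{\alpha,1/\alpha\}\in(0,1)$. Then $(1-t)x+tx'\in S$ whenever $x,x'\in S$. Being closed, $S$ is convex. Being also homeomorphic to $\mathbb R$, it is a straight line. By the fundamental theorem of affine geometry, $A$ is affine, a contradiction.

Hence there are $p,q$ such that, with $p^+=(1-\alpha)p+\alpha q$, the vectors
$$u=Ap-Aq,\qquad c=Ap^+-(1-\alpha)Ap-\alpha Aq$$
are linearly independent. For $z$ on the line $q+u^\perp$, (2.3) gives
$$V_z(p^+)-V_z(p)=D(q,p^+)-D(q,p)+\langle c,q-z\rangle .$$
The right side is a nonconstant affine function on that line. Choose $z\ne q$ on the line so that it is positive.

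Then $u=\rho^*Q(q-z)$ for some $\rho^*>0$ and one choice of $Q$. Thus $J_{\rho^*}p=q$ and $T_{\rho^*}p=p^+$. Finally $p\neq z$, since $J_{\rho^*}z=z\ne q$. ∎

To repeat this step, we must travel around $z$ with little loss. Since $A$ is only Lipschitz, not every short step is suitable. The next lemma shows that some are, at every point.

**Lemma 4.3** *Let $A$ be a gradient kernel on $\mathbb R^2$, $\alpha\ne1$, $M=Q$ and $V=V_0$. Let $\theta_\rho(x)$ be the angle from $x$ to $T_\rho x$, measured in the direction of $-Qx$. For every $x\ne0$ and $\gamma>0$ there are arbitrarily small $\rho>0$ with*
$$\theta_\rho(x)>0,\qquad V(T_\rho x)>V(x)-\gamma\theta_\rho(x).$$
*Moreover, $\theta_\rho(x)\to0$ as $\rho\to0$.*

*Proof* Put $e=x/\|x\|$ and $e'=-Qe$, and write $y=J_\rho x=x+t(\rho)e'+h(\rho)e$. Then $\rho Qx=(A+\rho Q)x-(A+\rho Q)y$, whence
$$\frac{\rho\|x\|}{s+\rho}\le\|x-y\|\le\frac{\rho\|x\|}{r},\qquad \rho\|x\|\,t(\rho)\ge r\|x-y\|^2 .$$
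So, for small $\rho$, both $t(\rho)$ and $\theta_\rho(x)$ lie between positive constant multiples of $\rho$. It suffices to prove
$$\limsup_{\rho\downarrow0}\frac{V(T_\rho x)-V(x)}{\rho}\ge0. \tag{4.1}$$

The function $W(t,h)=V(x+te'+he)-V(x)$ is Lipschitz near the origin. For $h>0$, (2.2) gives
$$V(\xi+he)-V(\xi)\ge\langle A(\xi+he)-A\xi,\xi\rangle\ge h\big(r\|x\|-s\|\xi-x\|\big). \tag{4.2}$$
Thus, near the origin, $W$ increases in $h$ at a rate bounded below. For small $t$ there is consequently a unique small $g(t)$ with $W(t,g(t))=0$, and $g(t)=O(|t|)$. Moreover, $W(t,h)$ equals $h-g(t)$ times a factor between two positive constants.

By (2.2), $V(y)-V(x)=-D(y,x)=O(\rho^2)$. Hence $h(\rho)=g(t(\rho))+O(\rho^2)$. Also $V(T_\rho x)-V(x)=W(\alpha t(\rho),\alpha h(\rho))$, and the continuous function $t(\rho)$ takes all small positive values.

If (4.1) failed, there would therefore be $\kappa>0$ with $\alpha g(t)-g(\alpha t)\le-\kappa\alpha t$ for all small $t>0$, that is,
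$$\frac{g(\alpha t)}{\alpha t}-\frac{g(t)}t\ge\kappa .$$
Since $\alpha\ne1$, we may sum this along a geometric sequence tending to $0$. This makes $g(t)/t$ unbounded, a contradiction. ∎

**Theorem 4.1** *Let $\dim\mathcal H\ge2$, let $A$ be a kernel, and let $\alpha\in(0,2)$, $\alpha\ne1$. The following statements are equivalent.*

(i) *$A$ is Euclidean.*

(ii) *For every maximal monotone $M$ with a zero, every sequence generated by Algorithm 3.1 with $\inf\rho_n>0$ and $0<\inf\alpha_n\le\sup\alpha_n<2$ converges weakly to a solution of (1.1).*

(iii) *For every strongly monotone, maximal monotone $M$, every sequence (1.2) with $\alpha_n\equiv\alpha$ and finitely many values of $\rho_n$ converges weakly.*

*Proof* (i)⇒(ii). For the equivalent inner product $\langle L\cdot,\cdot\rangle$, the operator $L^{-1}M$ is maximal monotone and $J_\rho=(I+\rho L^{-1}M)^{-1}$. Let $z$ be a zero. For large $n$,
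$$\|y_n-J_{\rho_n}x_n\|\le2\delta_n\|J_{\rho_n}x_n-x_n\|\le C\delta_n\|x_n-z\|.$$
Relaxed resolvents are nonexpansive in the new norm, so $\|x_{n+1}-z\|_L\le(1+C'\delta_n)\|x_n-z\|_L+\|e_n\|_L$. Hence $\{x_n\}$ is bounded and all errors are summable. Apply Lemma 2.1 with $w_n=y_n+e_n/\alpha_n$.

(ii)⇒(iii) holds because a strongly monotone, maximal monotone operator has a zero.

(iii)⇒(i). Suppose that $A$ is not Euclidean. By Lemmas 2.4 and 4.1, we may assume that $A$ is a nonaffine gradient kernel on $\mathbb R^2$. Take $p,z,Q,\rho^*$ from Lemma 4.2, translate $z$ to $0$, and put $V=V_0$.

By (4.2), $V$ increases strictly along rays from $0$. Hence the compact sets
$$G=\{x: v_0\le V(x)\le v_1,\ \arg x\in\Theta\}$$
shrink to $\{p\}$ as $v_0\uparrow V(p)$, $v_1\downarrow V(p)$ and the closed arc $\Theta$ shrinks to its midpoint $\arg p$. We can therefore fix $0<v_0<v_1$ and $\Theta$, of length $|\Theta|\in(0,\pi)$, such that

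(a) $V(T_{\rho^*}x)>v_1$ for all $x\in G$.

Put $v_2=4sv_1/r$, $\gamma=(v_1-v_0)/(4\pi)$ and $N=\{x:v_0\le V(x)\le v_2\}$. By Lemma 4.3, continuity and the compactness of $N$, there is a finite set $F\subset(0,\infty)$ such that

(b) each $x\in N$ has some $\rho\in F$ with $T_\rho x\neq0$, $0<\theta_\rho(x)<|\Theta|$ and $V(T_\rho x)>V(x)-\gamma\theta_\rho(x)$.

Now replace $M=Q$ by $M=Q+\mu I$. As $\mu\downarrow0$, the finitely many maps $T_\rho$ involved converge uniformly on $N$ to the original ones. So (a) and (b) remain true for some $\mu\in(0,1]$, which we fix. For $\bar\rho=r/(4\alpha)$, (2.1) gives $\|T_{\bar\rho}x\|\ge\|x\|/2$. Thus

(c) $V(T_{\bar\rho}x)>v_1$ whenever $V(x)>v_2$.

Start with $V(x_0)>v_1$. Use the step size $\rho^*$ if $x_n\in G$, a step size from (b) if $x_n\in N\setminus G$, and $\bar\rho$ otherwise. We claim that $V(x_n)\ge v_0$ for all $n$.

If not, let $n$ be the first index with $V(x_n)<v_0$, and let $k<n$ be the last earlier index with $V(x_k)>v_1$. By (a) and (c), all of $x_k,\dots,x_{n-1}$ lie in $N\setminus G$. The points $x_{k+1},\dots,x_{n-1}$ have values of $V$ in $[v_0,v_1]$, so their arguments avoid $\Theta$.

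These steps all turn in the same direction, and none can jump over $\Theta$. The total angle from $x_k$ to $x_n$ is therefore less than $2\pi+2|\Theta|<4\pi$. By (b), $V(x_n)>v_1-4\pi\gamma=v_0$, a contradiction.

Thus $\{x_n\}$ stays away from the only zero of $M$. By Remark 3.3 it does not converge, so (iii) fails. ∎

**Remark 4.1** Both restrictions are needed. For $\alpha=1$, all gradient kernels work in finite dimensions [5]. For $\mathcal H=\mathbb R$, the numbers $Ax_n-Ay_n$ and $x_n-y_n$ have the same sign. Hence
$$|x_{n+1}-z|^2\le|x_n-z|^2-\alpha(2-\alpha)|x_n-y_n|^2$$
for each zero $z$, and every kernel satisfies (iii).

The step sizes just constructed are not required to be monotone. We now keep both parameters constant.

**Theorem 4.2** *Let $\dim\mathcal H\ge2$, and let $A$ be a twice continuously differentiable kernel that is not Euclidean. There is $\alpha_0\in(1,2)$ with the following property. For every $\alpha\in(\alpha_0,2)$, some sequence (1.2) with $\alpha_n\equiv\alpha$, $\rho_n\equiv1$ and a strongly monotone, maximal monotone $M$ does not converge weakly.*

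*If $A$ is a gradient kernel, $M$ can be taken single-valued and Lipschitz continuous on $\mathcal H$, and the sequence can be taken of period three.*

*Proof* By Lemma 2.4, some $A_\Pi$ is not Euclidean. If it is not a gradient, then neither is $A$, and Lemmas 4.1 and 2.4 finish the proof. So let $A_\Pi=\nabla f$, where $f\in C^3(\Pi)$ is not quadratic. Let $H$ and $C$ be the second and third derivatives of $f$, regarded as symmetric multilinear forms.

*Step 1. At some point, the polynomial $C(w,w,w)$ is not divisible by $H(w,w)$.* This is a case of the Maschke–Pick–Berwald theorem of affine geometry (see [14]). We give a direct proof.

Suppose that $C(w,w,w)=3\lambda(w)H(w,w)$ at every point, where $\lambda$ is a linear form depending on the point. By polarization,
$$C(u,v,w)=\lambda(u)H(v,w)+\lambda(v)H(u,w)+\lambda(w)H(u,v).$$
Hence $\partial_w\log\det H=4\lambda(w)$, while $\partial_w\log H(w,w)=3\lambda(w)$. So the bounded field $K=(\det H)^{-3/4}H$ has $K(w,w)$ constant along every line of direction $w$.

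For $\xi=x+tw$ this gives
$$K_x(w,w)=K_\xi(w,w),\qquad K_y(\xi-y,\xi-y)=K_\xi(\xi-y,\xi-y).$$
Divide the second equation by $t^2$ and let $t\to\infty$. Since $K$ is bounded, $K_y(w,w)=K_x(w,w)$. Thus $K$ is constant. As $\det K=(\det H)^{-1/2}$, so is $H$, a contradiction.

*Step 2. A strictly monotone triangle for $\alpha=2$.* For $x_0,x_1,x_2\in\Pi$, with indices modulo $3$, put
$$y_n=x_n+\frac{x_{n+1}-x_n}{\alpha},\qquad u_n=Ax_n-Ay_n,\qquad g_n=\langle u_{n+1}-u_n,y_{n+1}-y_n\rangle. \tag{4.3}$$
We find a triangle with $g_0,g_1,g_2>0$ when $\alpha=2$.

The $g_n$ depend only on directional derivatives of $f$, so they are unchanged by affine changes of coordinates in $\Pi$. We may therefore take $\Pi=\mathbb C$, with the point of Step 1 at $0$ and $H=I$ there. At that point
$$C(w,w,w)=\operatorname{Re}(a_3w^3)+|w|^2\operatorname{Re}(a_1w),\qquad a_3\ne0 .$$

Let $|\zeta|=1$, $z_n=e^{2\pi in/3}\zeta$ and $w_n=(z_n+z_{n+1})/2=\frac12e^{i\pi/3}z_n$. Given real $\ell_0,\ell_1,\ell_2$, choose for small $t>0$ points $z_n(t)\to z_n$ with $|z_{n+1}(t)-z_n(t)|^2=3+t\ell_n$. Put $x_n=tz_n(t)$.

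The linear part of $\nabla f$ contributes $\frac14(|x_{n+1}-x_n|^2-|x_{n+2}-x_{n+1}|^2)$ to $g_n$. Taylor's formula therefore gives
$$g_n=t^3\Big(\frac{\ell_n-\ell_{n+1}}4+q_n\Big)+o(t^3),$$
where
$$q_n=(\mu_{n+1}-\mu_n)(w_{n+1}-w_n),\qquad \mu_n=\tfrac12\big[C(z_n,z_n,\cdot)-C(w_n,w_n,\cdot)\big].$$
Since $\sum w_n=0$, we have $\sum q_n=3\sum\mu_n(w_n)$. The terms containing $a_1$ cancel over the three rotations, which leaves
$$\sum_nq_n=\frac92\operatorname{Re}\Big[a_3\zeta^3\Big(\frac12e^{i\pi/3}+\frac18\Big)\Big].$$
Choose $\zeta$ so that $\bar q=\frac13\sum q_n>0$. Then choose the $\ell_n$ so that $(\ell_n-\ell_{n+1})/4=\bar q-q_n$, which is possible because the right sides sum to zero. Now $g_n=t^3\bar q+o(t^3)>0$ for small $t$.

*Step 3. The operator.* Fix this triangle. By continuity, the three numbers $g_n$ in (4.3) stay positive for $\alpha$ in some interval $(\alpha_0,2)$.

For such an $\alpha$ and small $\gamma>0$, the map $y_n\mapsto y_n-\gamma u_n$ on three points has a Lipschitz constant $k<1$. By Kirszbraun's theorem [15], it extends to a $k$-Lipschitz map $S:\mathcal H\to\mathcal H$. Then $M=(I-S)/\gamma$ is strongly monotone and Lipschitz continuous, hence maximal monotone. Since $My_n=Ax_n-Ay_n$, the triangle is an orbit of (1.2). ∎

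In particular, Lipschitz continuity of $M^{-1}$, which is considered in [1, Remark 4.2], does not by itself ensure convergence.

One might expect the conclusion of Theorem 4.2 to hold for each fixed $\alpha\ne1$. In the plane this is false.

**Theorem 4.3** *Let $a\in(0,1)$ and $\Lambda\ge2$. There is $\varepsilon_0>0$ with the following property. Let $\varphi\in C^3(\mathbb R^2)$ vanish outside the unit disc, let $\varphi$ and its derivatives up to order three have norm at most $1$, and let $A=I+\varepsilon\nabla\varphi$ with $0<\varepsilon\le\varepsilon_0$. Suppose that $\alpha_n\in[a,2-a]$, and that $\{\rho_n\}$ is nondecreasing or satisfies $\sup\rho_n\le\Lambda\inf\rho_n$.*

*Then, for every maximal monotone $M$ on $\mathbb R^2$ with a zero, every sequence (1.2) converges to a solution of (1.1).*

Such a kernel is nonaffine unless $\varphi=0$. The difficulty is that $\varepsilon_0$ may not depend on the distance from the disc to the zeros, whereas the term $\langle c,y-z\rangle$ in (2.3) grows with that distance. We show that any increase of $V_z$ near the disc is outweighed by the decrease on the way there.

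*Proof* Put $d_n=x_n-y_n$, $u_n=Ax_n-Ay_n$, $v_n=u_n/\rho_n\in My_n$ and
$$c_n=Ax_{n+1}-(1-\alpha_n)Ax_n-\alpha_nAy_n .$$
The bounds on $\varphi$ and Taylor's formula give
$$\|u_n-d_n\|\le\varepsilon\min\{\|d_n\|,2\},\qquad \|c_n\|\le4\varepsilon\min\{\|d_n\|^2,1\}. \tag{4.4}$$
If $c_n\ne0$, one of $x_n,y_n,x_{n+1}$ lies in the unit disc, so all three have norm at most $1+2\|d_n\|$. Hence $|\langle c_n,y_n\rangle|\le12\varepsilon\|d_n\|^2$. Also
$$D(y_n,x_{n+1})-D(y_n,x_n)\le(\varepsilon-a/2)\|d_n\|^2 .$$

Call $z$ *admissible* if $\langle u_n,y_n-z\rangle\ge0$ for all large $n$. Zeros of $M$ are admissible. Let $\beta=a/4$ and $13\varepsilon\le\beta$. For admissible $z$ and large $n$, (2.3) yields
$$V_z(x_{n+1})-V_z(x_n)\le-\beta\|d_n\|^2-a\langle u_n,y_n-z\rangle+\|z\|\|c_n\|. \tag{4.5}$$

It suffices to prove $\sum\|d_n\|^2<\infty$. Indeed, (4.4) and (4.5) then show that $V_z(x_n)$ converges for every zero $z$, so $\{x_n\}$ is bounded. Since $d_n\to0$ and $v_n\to0$, any cluster point $\bar x$ is a zero. Then $V_{\bar x}(x_n)\to0$, that is, $x_n\to\bar x$.

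Suppose, therefore, that $\sum\|d_n\|^2=\infty$.

*Step 1. The sequence stays near a large circle.* Given an admissible $z$, put $R=\|z\|$ and call $n$ *bad* if
$$R\|c_n\|>\tfrac\beta2\|d_n\|^2+a\langle u_n,y_n-z\rangle .$$
At all other large indices, $V_z$ decreases by at least $\frac\beta2\|d_n\|^2$. So there are infinitely many bad indices, and (4.4) gives $R\ge\beta/(8\varepsilon)$.

The infimum $R_*$ of the norms of admissible points is thus positive. Fix an admissible $z$ with $R<\frac32R_*$, and choose orthonormal coordinates $x=(x',x'')$ with $z=(0,-R)$. After discarding initial terms, we may assume that $\langle u_n,y_n-z\rangle\ge0$ for all $n$ and that $0$ is bad.

Below, constants in $O(\cdot)$ depend only on $a$, and $o(1)$ tends to zero with $\varepsilon$ uniformly in the other data. Note that $1/R=O(\varepsilon)$. We take $\varepsilon$ small enough for each of the finitely many estimates that follow.

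For bad $n$, (4.4) gives
$$\|d_n\|^2=O(\varepsilon R),\qquad 0\le\langle u_n,y_n-z\rangle\le\frac{4\varepsilon R}a\min\{\|d_n\|,1\}. \tag{4.6}$$
Thus $x_n,y_n,x_{n+1}$ have norm $O(\sqrt R)$, and $\langle d_n,y_n-z\rangle=O(R)$. The squared distances of these three points from $z$ therefore differ by $O(R)$. One of the points is in the unit disc, so all three squared distances are $R^2+O(R)$.

We have $V_z(x)=\frac12\|x-z\|^2+O(R)$ for every $x$, and $V_z(x_n)$ is nonincreasing between bad indices. Consequently, for all $n$,
$$V_z(x_n)=\frac{R^2}2+O(R),\qquad \|d_n\|=O(\sqrt R),\qquad x_n''=-\frac{\|x_n\|^2}{2R}+O(1). \tag{4.7}$$

*Step 2. Some step leads almost directly away from the origin.* If $\|x_n\|\le R/2$ for all $n$, then $\|y_n\|\le2R/3$. Lemma 2.2 would then give an admissible point of norm at most $2R/3<R_*$, which is impossible.

Hence there are $p<q$ with $\|x_p\|=R/4+O(\sqrt R)$, $\|x_q\|>R/2$, and $R/4\le\|x_n\|\le R/2$ for $p\le n<q$. For these $n$ we have $c_n=0$ and $u_n=d_n$. By (4.5) and (4.7),
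$$\sum_{n=p}^{q-1}\langle d_n,y_n-z\rangle=O(R),$$
and all the terms are nonnegative. The indices in this range with $\|x_{n+1}\|>\|x_n\|$ have $\sum\|d_n\|\ge R/10$. One of them, say $j$, therefore satisfies $\langle d_j,y_j-z\rangle=O(\|d_j\|)$.

Put $h=-d_j/\|d_j\|$ and $\nu=y_j/\|y_j\|$. By (4.7), the vector $\tau=(y_j-z)/R$ has norm $1+o(1)$, and
$$\langle h,\tau\rangle=o(1),\qquad \langle\nu,\tau\rangle=\frac{\|y_j\|}{2R}+o(1),\qquad \nu''=-\frac{\|y_j\|}{2R}+o(1).$$
Since $\|y_j\|/(2R)\le\frac14+o(1)$ and we are in the plane, $|\langle h,\nu\rangle|\ge0.95$ and $|\nu'|\ge0.95$.

The inequality $\|x_{j+1}\|>\|x_j\|$ means that $\langle h,x_j+x_{j+1}\rangle>0$. Hence $\langle h,\nu\rangle\ge0.95$. After reflecting the coordinates if necessary, $\nu'\ge0.95$.

Whenever $\|y_n\|\le R/5$, monotonicity of $M$ now gives
$$\langle v_n,y_n-y_j\rangle\ge\|v_j\|\langle h,y_j-y_n\rangle\ge\|v_j\|R/50>0. \tag{4.8}$$
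In particular, $\|v_n\|\ge\|v_j\|/50$ at bad indices. So $\rho_n=\|u_n\|/\|v_n\|$ is bounded along them, and a nondecreasing $\{\rho_n\}$ must converge. Under either hypothesis on the step sizes, we thus have
$$\rho_k\le\Lambda\rho_n\quad\text{for all large }k,n. \tag{4.9}$$

*Step 3. Near the origin, the sequence advances in a fixed direction.* Let $b=10^{-3}$, $w=\nu+z/R$ and $t_n=\langle x_n,w\rangle$. Every unit vector $\xi$ in the plane satisfies
$$|\langle\xi,\nu\rangle|+|\langle\xi,z/R\rangle|\ge|\det(\nu,z/R)|=\nu'\ge0.95 .$$
Suppose that $\|x_n\|\le bR$, and take $\xi=-u_n/\|u_n\|$. By (4.8) and admissibility, $\langle\xi,y_j-y_n\rangle\ge0$ and $\langle\xi,z-y_n\rangle\ge0$. So $\langle\xi,\nu\rangle$ and $\langle\xi,z/R\rangle$ are both at least $-0.01$, and $\langle\xi,w\rangle\ge0.9$. Together with (4.4) and (4.7), this shows that, whenever $\|x_n\|\le bR$,
$$\frac a2\|d_n\|\le t_{n+1}-t_n\le4\|d_n\|,\qquad |x_n''|\le b^2R,\qquad |t_n-\nu'x_n'|\le2b^2R. \tag{4.10}$$

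Call a maximal interval of indices with $\|x_n\|\le bR$ a *visit*. An infinite visit would give $\sum\|d_n\|<\infty$ by (4.10), so all visits are finite. Every bad index belongs to a visit.

*Step 4. The balance over one visit.* Let $E$ be a visit that contains bad indices, does not contain $0$, and is late enough for (4.9). Let $k$ be a bad index in $E$ for which $\sigma=\|d_k\|$ is largest.

For bad $n\in E$ we have $|t_n|,|t_{n+1}|\le2(1+2\sigma)$. Since $t_n$ is nondecreasing during $E$, (4.10) bounds the sum of the corresponding $\|d_n\|$ by $8(1+2\sigma)/a$. For these $n$ also $\min\{\|d_n\|^2,1\}\le\min\{\sigma,1\}\|d_n\|$. Hence
$$R\sum_{n\in E,\ n\text{ bad}}\|c_n\|\le\frac{96}a\,\varepsilon R\sigma. \tag{4.11}$$

Next, (4.6) and $y_k-z=(0,R)+O(\sqrt R)$ give $u_k''/\|u_k\|=o(1)$. Since $\langle u_k,w\rangle<0$, it follows that $u_k/\|u_k\|=(-1,0)+o(1)$.

At the first index $i$ of $E$ we have $\|x_i\|=bR+O(\sqrt R)$, so $|t_i|\ge0.9bR$ by (4.10). As $t_i\le t_k=O(\sqrt R)$, in fact $t_i\le-0.9bR$. Let $E'=\{n\in E:t_n\le-bR/2\}$. The steps in $E'$ increase $t_n$ by at least $0.4bR$ in total, so
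$$\sum_{n\in E'}\|d_n\|\ge bR/10 .$$

For $n\in E'$, (4.10) gives $x_n'\le-0.49bR$, and $\|y_n-y_k\|\le1.1bR$. By monotonicity,
$$1.1bR\|v_n\|\ge\langle v_n,y_n-y_k\rangle\ge\langle v_k,y_n-y_k\rangle\ge0.4bR\|v_k\| .$$
With (4.4) and (4.9), this gives $\|d_n\|\ge\sigma/(5\Lambda)$. Therefore
$$\sum_{n\in E}\|d_n\|^2\ge\frac{bR\sigma}{50\Lambda}. \tag{4.12}$$

For $\varepsilon$ small in terms of $a$ and $\Lambda$, (4.12) shows that the left side of (4.11) is at most $\frac\beta4\sum_{n\in E}\|d_n\|^2$. Now sum (4.5) from the first index $n_0$ of a late visit to the last index $n_1$ of any later visit. This gives
$$0\le V_z(x_{n_1+1})\le V_z(x_{n_0})-\frac\beta4\sum_{n=n_0}^{n_1}\|d_n\|^2 .$$
Letting $n_1\to\infty$ contradicts $\sum\|d_n\|^2=\infty$. ∎

**Remark 4.2** By Theorem 4.3, neither the ratio of the step sizes in the counterexamples of Theorem 4.1 nor the number $\alpha_0$ in Theorem 4.2 can be chosen independently of $A$. By Example 3.1, the smallness assumption in Theorem 4.3 cannot be replaced by closeness of $s/r$ to $1$. We do not know whether Theorem 4.3 has an analogue in dimension three or more, or whether the $C^2$ assumption in Theorem 4.2 can be removed.
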